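# BEHAVIORAL TOKENS FOR CONVEX CONTROL: WITHOUT NOISE, THE HORIZON COSTS AN ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bank of behavioral tokens is a small set of state-dependent actions, frozen before any reward is known. We determine how large a bank must be for linear systems with convex safety constraints, if it is to retain a fraction $1-\epsilon$ of the optimal value of every nonnegative concave reward. Consider deterministic systems with a fixed initial state, $m$-dimensional actions that affect the next state, and a compact, full-dimensional set of safe action sequences. For long horizons $H$, the worst-case size is $(\Theta(\log^*H/\epsilon))^m$, where $\log^*$ is the iterated logarithm. The upper bound needs no stability assumption and does not depend on the state dimension. It comes from a mixture of maximum-entropy policies, analyzed through a price equilibrium. With finitely supported disturbances, on which constraints and rewards may depend, the worst-case size jumps to $(\Theta(H/\epsilon))^m$. On average, however, the horizon costs nothing. For arbitrary independent disturbances, if the maximum occupancy policy has finite value, ordered lists of its samples serve all tasks with mean log-index $m\log(1/\epsilon)+O(m+\log\log(3/\epsilon))$. The leading term is optimal.

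## 1 INTRODUCTION

Behavioral tokenization replaces a continuous action space by $K$ state-dependent actions, among which a downstream controller chooses at every step. Anonymous (2026) learns such banks without rewards, building on the maximum occupancy principle (MOP) of Ramírez-Ruiz et al. (2024). That work finds experimentally that small banks can be safe and reusable. It proves no guarantee on downstream value and names the choice of $K$ as a limitation. We study this choice: *how many one-step tokens are needed to stay safe and nearly solve every task?*

The difficulty is that quantization errors accumulate. Existing value bounds multiply a one-step error by the effective horizon (Sun et al., 2026) or assume stable dynamics (Cao & Xie, 2026). Horizon-free alphabets are known for tracking integrator-type motion (Dong et al., 2026), where each step can undo the previous error. In a general constrained system errors need not be reversible, because they may consume energy or commit the agent to an unstable direction.

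Long-lived tokens avoid accumulation. If the safe trajectories form a convex set, a standard volume argument shows that $(4/\epsilon)^{mH}$ whole trajectories suffice for accuracy $\epsilon$. This amounts to $(4/\epsilon)^m$ symbols per step, but all symbols must arrive before the first action. Applying the same argument one step at a time gives $(4H/\epsilon)^m$ tokens.

Here, we close this gap for linear dynamics, convex constraints and nonnegative concave rewards. In nondegenerate deterministic systems with a fixed initial state, the factor $H$ can be replaced by $\log^*H$ for long horizons, and by nothing of smaller order (Sec. 2). Since $\log^*H\le5$ for $H\le2^{65536}$, the dependence on the horizon is negligible, although it cannot be removed. With disturbances, the factor $H$ is necessary in the worst case. Tokens sampled from the MOP policy nevertheless attain the horizon-free rate on average, provided that the MOP value is finite (Sec. 3).

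## 2 BANK SIZE IN THE DETERMINISTIC CASE

Throughout, $0<\epsilon\le1/2$, and $c,C$ are positive absolute constants that may change between occurrences. We write $\log^*H$ for the number of applications of $\log_2$ needed to bring $H$ to at most $1$.

Consider the system
$$s_{t+1}=A_ts_t+B_ta_t,\qquad a_t\in\mathbb R^m,\quad B_t\neq0,\quad t=1,\dots,H,\tag{1}$$
with $s_1$ fixed. Convex constraints on states and actions define a set $\mathcal X\subset\mathbb R^{mH}$ of safe action sequences. We assume that $\mathcal X$ is a *convex body*: compact and convex, with nonempty interior. Every convex body arises in this way, by letting the state record the actions.

A *task* is a concave reward $R:\mathcal X\to[0,\infty)$, such as a sum of nonnegative concave rewards $r_t(s_t,a_t)$. A *bank* consists of maps $\mu_1,\dots,\mu_K$ from states to actions. A token sequence $(k_1,\dots,k_H)$ generates a trajectory through $a_t=\mu_{k_t}(s_t)$. The bank is *$\epsilon$-universal* if all these trajectories are safe and, for every task, one of them earns at least $(1-\epsilon)\sup R$.

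Universality has a geometric form. For a convex body $\mathcal C$ and $x\in\mathcal C$, put
$$\mathcal C(x,\delta)=(1-\delta)x+\delta\mathcal C .$$
Call a subset of $\mathcal C$ a *$\delta$-net* if it meets every $\mathcal C(x,\delta)$. A bank is $\epsilon$-universal exactly when its trajectories form an $\epsilon$-net of $\mathcal X$. Indeed, every $y\in\mathcal X(x,\epsilon)$ satisfies $R(y)\ge(1-\epsilon)R(x)$. For the converse, use the task
$$R_x(y)=\max\{\lambda\in[0,1]:y\in\lambda x+(1-\lambda)\mathcal X\}.$$
In particular, a universal bank tracks every safe trajectory to within $\epsilon\operatorname{diam}\mathcal X$, in all norms at once.

**Theorem 1.** *Every system of the form (1) whose safe set is a convex body has an $\epsilon$-universal bank with*
$$K\le\left(\frac{C\,\big(\log^*H+\log^2(1/\epsilon)\big)}{\epsilon}\right)^m .$$

*Proof.* See Appendix A.4.

**Theorem 2.** *For all $m,H,\epsilon$, there is such a system in which every $\epsilon$-universal bank has*
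$$K\ge\left(\frac{c\,\max\{1,\ \log^*H-\log^*(m/\epsilon)\}}{\epsilon}\right)^m .$$
*This holds even if tokens may depend on the entire history.*

*Proof.* See Appendix A.5.

Thus, once $H$ is large in terms of $m$ and $\epsilon$, the worst-case value of $K^{1/m}$ is within absolute constant factors of $\log^*H/\epsilon$.

### 2.1 A mixture policy that reaches every target

Uniform sampling of safe trajectories does not prove Theorem 1. Under an energy budget $\sum_ta_t^2\le1$, it is exponentially unlikely to spend half the energy at the first step, yet some tasks require this. We instead mix policies that reserve different amounts of freedom for the future.

Group the coordinates into $L$ consecutive blocks, $y=(y_1,\dots,y_L)$ with $y_j\in\mathbb R^{n_j}$. The *spread* of $E\subset\mathbb R^{n_j}$ is $\rho(E)=\operatorname{vol}(E)^{1/n_j}$. Given a set $Z$ of trajectories and $\sigma\in[0,\infty)^L$, prune backwards:
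$$Z^L=Z,\qquad Z^{j-1}=\big\{z_{<j}:\ \{z_j:z_{\le j}\in Z^j\}\text{ is nonempty and has spread}\ge\sigma_j\big\}.\tag{2}$$
We call $Z$ *$\sigma$-thick* if the empty prefix survives. We use this only when $Z$ is compact and convex, or when $Z$ is Borel and all $\sigma_j>0$. In both cases the sets $Z^j$ are Borel.

Let $\mathcal C$ be a convex body. Rescale each block so that the largest spread of its feasible values, over all prefixes, is $1$. Define
$$\Sigma_j(y_{\le j})=\{\tau=(\tau_{j+1},\dots,\tau_L):\text{the continuations of }y_{\le j}\text{ in }\mathcal C\text{ form a }\tau\text{-thick set}\},$$
$$E_j(y_{<j},\tau)=\{y_j:\tau\in\Sigma_j(y_{\le j})\}.$$
For $j=L$, the vector $\tau$ is empty and the condition means $y\in\mathcal C$. So $E_j$ contains the choices that leave at least $\tau$ freedom for later blocks.

Put $\zeta=1/(256L^3)$. The mixture policy $\pi(\cdot\mid y_{<j})$ acts in two steps:

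(1) Draw $\tau$ uniformly among the points of $\{0,\zeta,\dots,1\}^{L-j}$ for which $E_j(y_{<j},\tau)$ has positive volume.

(2) Draw $y_j$ uniformly from $E_j(y_{<j},\tau)$.

At an interior prefix, $\tau=0$ qualifies and the next prefix is almost surely interior.

**Proposition 1.** *Suppose that $n_j\ge2^{10}L^5$ for all $j$. For every $x\in\mathcal C$ and $0<\delta<1$, there are Borel sets of prefixes $Y^0,\dots,Y^L$ such that $Y^0$ contains the empty prefix, $Y^L\subset\mathcal C(x,\delta)$, and*
$$\pi\big(\{y_j:y_{\le j}\in Y^j\}\ \big|\ y_{<j}\big)\ge(\delta/24)^{n_j}\qquad\text{for all }y_{<j}\in Y^{j-1}.$$

*Proof.* See Appendix A.3.

This is our main technical result. A single tolerance $\delta$ serves all $L$ blocks without being divided among them. With geometrically growing blocks, one application advances time by an exponential, so about $\log^*H$ applications cover the horizon.

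## 3 TOKENIZATION IN THE STOCHASTIC CASE

Let $w_1,\dots,w_H$ be disturbances, independent of one another and of the possibly random initial state. The state is a pair $(\xi_t,s_t)$. The exogenous context $\xi_{t+1}$ is a function of $(\xi_t,w_t)$, and
$$s_{t+1}=F_t(\xi_t,w_t;s_t,a_t)$$
is affine in $(s_t,a_t)$. A policy is *safe* if almost surely $(s_t,a_t)\in\mathcal D_t(\xi_t)$ for all $t$. The sets $\mathcal D_t(\xi)$ are closed and convex, and they confine actions to a fixed bounded set. All spaces are Euclidean and all data are Borel.

A task is now a nonnegative reward that is concave on the safe action sequences, for each initial state and disturbance sequence. Tokens have the form $\mu_{t,k}(\xi,s)$. The controller that selects them knows the task, the initial state and the past disturbances. A bank is $\epsilon$-universal if, for every task, some safe controller earns at least $1-\epsilon$ times the optimal expected reward.

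**Theorem 3.** *Suppose that the initial state and the disturbances have finite support, and that a safe policy exists. Then there is an $\epsilon$-universal bank with $K\le(4H/\epsilon)^m$. For all $m,H,\epsilon$, some such system requires $K\ge(H/(144\epsilon))^m$.*

*Proof.* See Appendix A.6.

The lower bound uses tasks that pay only on rare disturbance sequences. This suggests listing tokens in order, $k=1,2,\dots$, and measuring how far down the list the controller typically goes.

Fix $\gamma\in(0,1]$ and suppress $\xi$. The MOP policy, which maximizes discounted cumulative action entropy subject to safety, is given by $V_{H+1}=0$ and
$$Q_t(s,a)=\begin{cases}\gamma\,\mathbb E[V_{t+1}(s_{t+1})\mid s,a],&(s,a)\in\mathcal D_t,\\-\infty,&\text{otherwise,}\end{cases}$$
$$V_t(s)=\log\int e^{Q_t(s,a)}da,\qquad \pi_t(a|s)=e^{Q_t(s,a)-V_t(s)}.\tag{3}$$

**Theorem 4.** *Allow arbitrary disturbance laws, and suppose that $\mathbb EV_1(s_1)>-\infty$. There are Borel tokens $\mu_{t,k}$, $k\ge1$, with the following property. For every safe policy $X$ and every $\epsilon$, some safe controller earns at least $1-\epsilon$ times the expected reward of $X$ on every task, and its indices satisfy*
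$$\frac{\sum_{t=1}^H\gamma^{t-1}\,\mathbb E\log k_t}{\sum_{t=1}^H\gamma^{t-1}}\le m\log\frac C\epsilon+3\log\log\frac3\epsilon .$$
*At each state of finite value, an i.i.d. sequence from $\pi_t(\cdot|s)$ is a valid list with probability at least $1/2$.*

*Proof.* See Appendix A.7.

The leading term is optimal already for $H=1$ and the action set $[0,1]^m$. Fewer than $(2\epsilon)^{-m}$ tokens leave some target at sup-distance greater than $\epsilon$.

## 4 DISCUSSION AND CONCLUSION

In deterministic convex control, the worst-case number of one-step tokens is governed almost entirely by the action dimension and the accuracy. Under noise, the same is true of the typical token index. The MOP policy attains the optimal leading rate, which gives reward-free entropy maximization a guarantee on downstream value.

**Limitations:** We assume linear or affine dynamics and convex constraints. Our results concern existence, have large constants, and do not analyze the Gaussian training algorithm of Anonymous (2026). The bank in Theorem 1 depends on the initial state and uses small state differences to distinguish token histories, so a robust implementation would store those histories. The lists in Theorem 4 use no such encoding, but they are infinite.

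## AI USE STATEMENT

This paper, including its proofs, was produced by a language model.

## A APPENDIX

### A.1 Related Work

**Guarantees for action quantization:** The closest result is that of Dong et al. (2026). They characterize the smallest streaming alphabet that keeps a group-valued configuration within a fixed tracking tolerance, under a one-step recoverability condition. We allow general linear dynamics and hard constraints that couple all times. Sun et al. (2026) and Cao & Xie (2026) cover nonlinear systems, with bounds that depend on Lipschitz or stability constants. Data-rate theorems (Tatikonda & Mitter, 2004) charge for instability because their decoder does not see the state.

**Coverings and trees:** Lemma 1 below is the classical volume bound; see Arya et al. (2023) for refined coverings without a time ordering. Random tree codes go back to Jelinek (1969). Thick sets and Lemma 2(b) are volumetric analogues of the shattered trees and coloring arguments of sequential learning (Rakhlin et al., 2015). Our fixed-point step follows the existence proof for competitive equilibria (Arrow & Debreu, 1954). Encoding information in small perturbations of controls is an old device (Sandell & Athans, 1974).

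**Maximum entropy as a universal prior:** Theorem 4 builds on three known ideas. These are shrinking a uniform prior toward a target (Blum & Kalai, 1999), the equalizing log-loss of maximum causal entropy (Ziebart et al., 2010), and communicating an index into shared samples (Harsha et al., 2010). Our lists are fixed and serve all targets simultaneously.

### A.2 Two Geometric Lemmas

By convexity, $\mathcal C(x,\delta)$ increases with $\delta$, and tolerances add. For $\delta+\delta'\le1$,
$$x'\in\mathcal C(x,\delta),\quad x''\in\mathcal C(x',\delta')\quad\Longrightarrow\quad x''\in\mathcal C(x,\delta+\delta').\tag{4}$$

**Lemma 1.** *A convex body $\mathcal C\subset\mathbb R^n$ contains a centrally symmetric convex body $S$ with $\operatorname{vol}S\ge2^{-n}\operatorname{vol}\mathcal C$. For $0<\delta<1$, it has a $\delta$-net of at most $(4/\delta)^n$ interior points.*

*Proof.* We have $\int_{\mathcal C}\operatorname{vol}(\mathcal C\cap(2o-\mathcal C))\,do=2^{-n}(\operatorname{vol}\mathcal C)^2$. Hence $S=\mathcal C\cap(2o-\mathcal C)$ works for some $o$, which is necessarily interior. Translate so that $o=0$.

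Take a maximal set of points $y\in(1-\delta)\mathcal C$ whose translates $y+\frac\delta2S$ are disjoint. These translates lie in $\mathcal C$, so there are at most $(4/\delta)^n$ of them. By maximality, each set $(1-\delta)x+\delta S$ with $x\in\mathcal C$ contains a chosen point. □

**Lemma 2.** *(a) Let $W\subset\mathbb R^d\times\prod_j\mathbb R^{n_j}$ be compact and convex. The pairs $(v,\sigma)$ for which $\{z:(v,z)\in W\}$ is $\sigma$-thick form a compact convex set.*

*(b) Let all $\sigma_j>0$. If a union of $L$ Borel sets is $\sigma$-thick, then one of them is $\kappa\sigma$-thick, where $\kappa=L^{-1/\min_jn_j}$.*

*Proof.* (a) For one block, convexity follows from the Brunn–Minkowski inequality
$$\rho(\lambda E+(1-\lambda)E')\ge\lambda\rho(E)+(1-\lambda)\rho(E'),$$
valid for nonempty compact sets. Closedness follows because the section volumes of a compact set are upper semicontinuous. For several blocks, apply this case from the last block to the first, treating all remaining variables as parameters.

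(b) Prune the union with $\sigma$ and each part with $\kappa\sigma$. By backward induction, every surviving prefix of the union survives in some part. Indeed, if $L$ sets cover a section of volume at least $\sigma_j^{n_j}$, then one has volume at least $(\kappa\sigma_j)^{n_j}$. □

### A.3 Proof of Proposition 1

We assign a price to the spread of each block. We then find prices at which the freedom consumed in each block, on the way to $x$, is comparable to the freedom available for absorbing errors there.

By Lemma 2(a), the graph of each $\Sigma_j$ is compact and convex. Each $\Sigma_j(y_{\le j})$ lies in $[0,1]^{L-j}$ and is closed under decreasing coordinates within that cube. By our normalization, $\Sigma_0$ contains every coordinate vector $e_j$. Finally, Eq. 2 gives
$$\big(\rho(E),\tau\big)\in\Sigma_{j-1}(y_{<j})\qquad\text{whenever }E=E_j(y_{<j},\tau)\ne\emptyset.\tag{5}$$

#### A.3.1 The value of remaining freedom

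Let $\beta=1/(32L^2)$ and $\Delta=\{p\in\mathbb R^L:p_j\ge\beta,\ \sum_jp_j=1\}$. For $p\in\Delta$ and $y\in\mathcal C$, set
$$U_j^p(y)=\max\Big\{\sum_{i>j}p_i\tau_i:\tau\in\Sigma_j(y_{\le j})\Big\},\qquad 0\le j\le L.$$
These functions are concave and upper semicontinuous in $y$. They satisfy
$$1\ge U_0^p\ge U_1^p\ge\dots\ge U_L^p=0,\qquad|U_j^p-U_j^{p'}|\le\|p-p'\|_1.$$
Moreover, $U_0^p\ge1/L$ does not depend on $y$.

Fix $x$ and $\delta$, and write $y(z)=(1-\delta)x+\delta z$. For $u=(u_0,\dots,u_L)\in[0,1]^{L+1}$, define
$$Z(p,u)=\{z\in\mathcal C:U_j^p(y(z))\ge u_j\text{ for all }j\},$$
$$\mathcal F(p)=\{(u,\sigma):Z(p,u)\text{ is }\sigma\text{-thick}\}.$$
By Lemma 2(a), $\mathcal F(p)$ is compact and convex. It contains $\{0\}\times\Sigma_0$, and its elements satisfy $\sigma\in\Sigma_0$ and $u_L=0$. It is continuous in $p$ for the Hausdorff metric, because replacing each $u_j$ by $(u_j-\|p-p'\|_1)_+$ maps $\mathcal F(p)$ into $\mathcal F(p')$.

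Over $\mathcal F(p)$ we maximize the continuous concave function
$$\Psi_p(u,\sigma)=\psi_p(\sigma)+\frac1{4L}\sum_ju_j,\qquad\psi_p(\sigma)=\min\Big\{\frac{p\cdot\sigma}{U_0^p},\,L\sigma_1,\dots,L\sigma_L\Big\}.$$
Here $\psi_p\le1$, and the second term is at most $1/4$. The midpoint of $(1/L,\dots,1/L)$ and a maximizer of $p\cdot\sigma$ over $\Sigma_0$ has $\psi_p\ge1/2$. Every maximizer of $\Psi_p$ therefore has $\psi_p\ge1/4$, that is,
$$\sigma_j\ge\frac1{4L},\qquad U_0^p\le4\,p\cdot\sigma.\tag{6}$$
It also has $u_0=U_0^p$ and $u_{j-1}\ge u_j$. Otherwise we could raise a coordinate of $u$ without changing $Z(p,u)$.

#### A.3.2 Finding equilibrium prices

On $\Delta\times[0,1]^{2L+1}$, define the continuous functions
$$d_j=\min\Big\{1,\frac{u_{j-1}-u_j}{p_j}\Big\},\qquad g_j=d_j-4\sigma_j.$$
At any maximizer of $\Psi_p$ we have $g_j\ge-4$. Telescoping and Eq. 6 also give
$$p\cdot g\le u_0-4\,p\cdot\sigma\le0.$$

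Consider the correspondence
$$(p,u,\sigma)\longmapsto\Big(\arg\max_{p'\in\Delta}\ p'\cdot g(p,u,\sigma)\Big)\times\Big(\arg\max_{\mathcal F(p)}\Psi_p\Big).$$
It maps a compact convex set into itself and has nonempty convex values. Its graph is closed by Berge's maximum theorem. Kakutani's theorem gives a fixed point $(p,u,\sigma)$, which we keep from now on.

Testing $p'=(1-L\beta)e_j+\beta\mathbf 1$ gives
$$0\ge p\cdot g\ge p'\cdot g\ge(1-L\beta)g_j-4L\beta.$$
Hence $g_j\le8L\beta=1/(4L)\le\sigma_j$, so
$$d_j\le5\sigma_j\qquad\text{for every }j.\tag{7}$$

#### A.3.3 A thick set on which all values are nearly constant

For $1\le j<L$, let
$$Z_j=\{z\in Z(p,u):U_j^p(y(z))\ge u_j+\zeta\},$$
and let $Z_0$ be the rest of $Z(p,u)$. By Lemma 2(b), one of these $L$ sets is $\kappa\sigma$-thick, where
$$1-\kappa\le\frac{\log L}{2^{10}L^5}<\frac{1}{2^{10}L^4}=\frac\zeta{4L}.$$
Suppose that it is $Z_j$ with $j\ge1$. Raising $u_j$ by $\zeta$ and replacing $\sigma$ by $\kappa\sigma$ then stays in $\mathcal F(p)$. This increases $\Psi_p$ by at least $\zeta/(4L)-(1-\kappa)>0$, a contradiction.

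Thus $Z_0$ is $\sigma/2$-thick, and
$$u_j\le U_j^p(y(z))\le u_j+\zeta\qquad(z\in Z_0,\ 0\le j\le L).\tag{8}$$

#### A.3.4 Bounding the probabilities

Prune $Z_0$ with $\sigma/2$ as in Eq. 2. Let $Y^j$ be the image of the surviving prefixes of length $j$ under $z\mapsto y(z)$. Then $Y^L\subset\mathcal C(x,\delta)$. Over each point of $Y^{j-1}$, the section of $Y^j$ has volume at least $(\delta\sigma_j/2)^{n_j}$.

Every element of $Y^j$ is a prefix of some $y=y(z)$ with $z\in Z_0$. Round a maximizer in the definition of $U_j^p(y)$ down to a grid point $\tau$. Then $\sum_{i>j}p_i\tau_i\ge u_j-\zeta$, and $y_j$ lies in $E=E_j(y_{<j},\tau)$. By Eqs. 5 and 8,
$$p_j\rho(E)+u_j-\zeta\le U_{j-1}^p(y)\le u_{j-1}+\zeta.$$
Since also $\rho(E)\le1$, Eqs. 6 and 7 give
$$\rho(E)\le d_j+\frac{2\zeta}\beta=d_j+\frac1{4L}\le6\sigma_j.$$
The grid has at most $(256L^3+1)^L\le2^{n_j}$ points. Outside the finitely many sets $E_j(y_{<j},\tau)$ of volume zero, the density of $\pi$ on the section of $Y^j$ is therefore at least $(12\sigma_j)^{-n_j}$. Multiplying by the volume of the section gives $(\delta/24)^{n_j}$. □

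### A.4 Proof of Theorem 1

Fix an integer $q\ge16$, to be chosen below, and put $\delta=48\cdot2^{-q}$.

**Lemma 3.** *Suppose that $n_1\ge\max\{q,2^{10}L^5\}$ and $n_j\le n_{j+1}\le2n_j$. Every convex body $\mathcal C\subset\prod_j\mathbb R^{n_j}$ has a $2\delta$-net of interior points arranged in a tree, with $2^{qn_j}$ choices of block $j$ after each prefix.*

*Proof.* Draw the children of every node independently from $\pi$. All leaves are almost surely interior.

Fix $x$ and take the sets $Y^j$ of Proposition 1. A node in $Y^{j-1}$ has no child in $Y^j$ with probability at most
$$\exp\big(-2^{qn_j}(\delta/24)^{n_j}\big)=\exp(-2^{n_j}).$$
So the leaves miss $\mathcal C(x,\delta)$ with probability at most $L\exp(-2^{n_1})$.

By Lemma 1, $\mathcal C$ has a $\delta$-net of at most $2^{q2^Ln_1}$ points. Our assumptions give $q2^Ln_1+\log L<2^{n_1}$. By a union bound, some tree meets $\mathcal C(x,\delta)$ for every $x$ in this net. Eq. 4 finishes the proof. □

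**Blocks.** Let $t_0=0$ and $t_{i+1}=t_i+\ell_i$, where $\ell_i=1+\lfloor t_i/q\rfloor$. Block $i$ consists of the times $t_i+1,\dots,t_{i+1}$ and has dimension $m\ell_i$. Since $\ell_i\ge(t_i+1)/q$, we have $t_i+1\ge(1+1/q)^i\ge2^{i/q}$. This and the definition of $\ell_i$ give
$$\ell_i\ge2^{i/q}/q,\qquad\ell_i\le\ell_{i+1}\le2\ell_i,\qquad q\,t_{i+1}\le(q+1)(t_i+1).\tag{9}$$

**Stages.** Let $v_0=\lceil\log_2q\rceil$ and $v_{r+1}=2^{v_r}$. Each of the first $20qv_0$ blocks is a *short stage*. For $0\le r<\log^*H$, the blocks $20qv_r\le i<20qv_{r+1}$ form a *long stage*. Since $v_{\log^*H}\ge H$, the stages cover the horizon. We append factors $[0,1]^m$ to $\mathcal X$ for the extra times and discard them at the end.

Long stage $r$ has $L\le20q2^{v_r}$ blocks, each of dimension at least $2^{20v_r}/q$. Because $2^{15v_r}\ge q^{15}\ge2^{32}q^6$, this dimension is at least $\max\{q,2^{10}L^5\}$. So Lemma 3 applies.

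**Concatenation.** At the start of a stage, suppose that the executed prefix is interior to the corresponding projection of $\mathcal X$. The feasible values of the stage's coordinates then form a convex body. Use its net from Lemma 1 in a short stage, and from Lemma 3 in a long stage. The extended prefix is again interior. In both cases, block $i$ is selected by $qm\ell_i$ bits.

Now follow a target $x\in\mathcal X$ that agrees with the executed prefix. Let $\delta'\in\{\delta,2\delta\}$ be the tolerance of the stage. Some net point agrees on this stage with $(1-\delta')x+\delta'z$, where $z\in\mathcal X$ has the same executed prefix. Select that point and replace $x$ by $(1-\delta')x+\delta'z$. By Eq. 4, the final trajectories form a net of $\mathcal X$ with tolerance
$$48\cdot2^{-q}\big(20q\lceil\log_2q\rceil+2\log^*H\big).$$
Choose the least $q\ge16$ that makes this at most $\epsilon/2$. Then
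$$2^q\le C\big(\log^*H+\log^2(1/\epsilon)\big)/\epsilon.$$

**One token per step.** Send the selection bits in order, $m(q+1)$ per step. By the last inequality in Eq. 9, all bits for blocks $0,\dots,i$ have arrived by the first step of block $i$. We obtain a tree with $K=2^{m(q+1)}$ branches per step, in which $a_t$ depends only on the first $t$ tokens.

**Dependence on the state alone.** Fix an interior point $o\in\mathcal X$. Replace the action $a$ at each node $v$ of depth $t\ge1$ by
$$(1-\epsilon/2)\,a+(\epsilon/2)(o_t+\eta_v).$$
For sufficiently small vectors $\eta_v$, the trajectories form an $\epsilon$-net by Eq. 4.

Let $v\ne v'$ be nodes, with $v$ at least as deep as $v'$. The vector $\eta_v$ enters the state reached at $v$ through a nonzero matrix $B_t$. It does not enter the state reached at $v'$. These states therefore coincide only on a proper affine subspace of perturbations. For generic perturbations, all nodes have distinct states.

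At the state of each non-leaf node, define $\mu_k$ to be the action of its $k$-th child. Extend $\mu_k$ arbitrarily to other states. □

### A.5 Proof of Theorem 2

The cube $\mathcal X=[0,1]^{mH}$ forces $K\ge(2\epsilon)^{-m}$ at the first step. For the main bound, we build a system in which each precise movement determines when the next one is possible.

**Construction.** Fix an integer $D\ge1$. Let $N=\lfloor D/\epsilon\rfloor\ge2$ and $G=\{0,1/N,\dots,1\}$. Build a tree of depth $D$ in breadth-first order. The $i$-th internal node $v$ receives the integer times $I_v=(N^{i-1},N^i]$, of total dimension $n_v=m(1-1/N)N^i$. It has one child for each label $g\in G^{n_v}$.

Each leaf $\ell$ defines a trajectory $x^\ell$. If $v$ is an ancestor of $\ell$, then $x^\ell$ equals on $I_v$ the label of the child leading to $\ell$. It is zero elsewhere. On the assigned times, let $\mathcal X$ be the convex hull of the $x^\ell$. Add a factor $[0,1]^m$ at every other time.

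This set is full-dimensional. By upward induction, differences of leaves below $v$ span all coordinates assigned to its subtree. Differences within each child's subtree span the coordinates strictly below $v$. Modulo those, differences of labels span the coordinates of $I_v$.

**Every node has a child that the bank misses.** Suppose that $K\le(N/36)^m$. Since $N^{1/(N-1)}\le2$, token trajectories take at most
$$K^{N^i}\le(N/36)^{n_vN/(N-1)}\le(N/18)^{n_v}$$
values on $I_v$. Call a label $g$ *reachable* if $\|y_{I_v}-\lambda g\|_\infty\le2/N$ for some token trajectory $y$ and some $\lambda\in G$ with $\lambda\ge1/2$.

There are at most $N\le2^{n_v}$ such $\lambda$, and each pair $(y_{I_v},\lambda)$ accounts for at most $9^{n_v}$ labels. So at most $N^{n_v}$ of the $(N+1)^{n_v}$ labels are reachable. Follow unreachable labels from the root to a leaf $\ell$.

**This leaf cannot be approximated.** Suppose that a token trajectory $y$ lies in $\mathcal X(x^\ell,\epsilon)$. On the assigned times, $y$ is a convex combination of leaves that gives $\ell$ weight at least $1-\epsilon$. Let $\lambda_d$ be the total weight below the depth-$d$ node of our path. Then
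$$1=\lambda_0\ge\dots\ge\lambda_D\ge1-\epsilon,$$
so $\lambda_{d-1}-\lambda_d\le\epsilon/D\le1/N$ for some $d$. If $v$ is the path's node at depth $d-1$ and $g$ is its chosen label, then
$$y_{I_v}\in\lambda_dg+(\lambda_{d-1}-\lambda_d)[0,1]^{n_v}.$$
Rounding $\lambda_d$ up to $G$ shows that $g$ is reachable, a contradiction. Every $\epsilon$-universal bank therefore has
$$K>(N/36)^m\ge\big(D/(72\epsilon)\big)^m.$$

**The horizon.** Let $M_d$ count the nodes of depth at most $d$. Then $M_0=1$ and
$$M_{d+1}\le M_d\big(1+(N+1)^{mN^{M_d}}\big).$$
Each level thus increases $\log^*\max\{M_d,m,N\}$ by at most an absolute constant. The last assigned time is $N^{M_{D-1}}$, whose iterated logarithm is at most $\log^*(m/\epsilon)+CD$.

Take the largest $D$ with $\log^*(m/\epsilon)+CD<\log^*H$. If no positive $D$ qualifies, the cube already gives the claim. □

### A.6 Proof of Theorem 3

**Upper bound.** At each time and state, the actions that admit a safe continuation form a compact convex set. If it is nonempty, use as tokens its $\delta$-net from Lemma 1, applied in its affine hull with $\delta=\epsilon/H$.

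Given a safe policy $X$, some token equals the current action of $(1-\delta)X+\delta Z$, where $Z$ is a safe continuation from the current state. Here policies are combined pathwise, under the same disturbances. Play this token and replace $X$ by the combination, which is safe. By concavity and nonnegativity, $H$ replacements retain a fraction $(1-\delta)^H\ge1-\epsilon$ of the reward.

**Lower bound.** Let $N=\lfloor H/\epsilon\rfloor$ and $G=\{0,1/N,\dots,1\}$, and let $w_t$ be uniform on $G^m$. The context records past disturbances, and $s_t$ records past actions. The constraint at time $t$ is that there exist $1=\lambda_0\ge\dots\ge\lambda_{t-1}\ge\lambda_t=0$ with
$$a_i\in\lambda_iw_i+(\lambda_{i-1}-\lambda_i)[0,1]^m\qquad(i\le t).\tag{10}$$
This defines a polytope that depends only on $w_{<t}$.

For $\theta\in G^{mH}$, define a task that pays zero unless $w=\theta$. If $w=\theta$, it pays the largest $\lambda_H$ among sequences $1=\lambda_0\ge\dots\ge\lambda_H\ge0$ satisfying Eq. 10 for all $i\le H$. This reward is concave and lies in $[0,1]$. Playing $\theta_t$ while $w_{<t}=\theta_{<t}$, and $0$ afterwards, is safe and earns $1$ when $w=\theta$.

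For every $\theta$, a universal bank must therefore have a token sequence that achieves $\lambda_H\ge1-\epsilon$ when $w=\theta$. Put $j_t=\lfloor N(1-\lambda_t)\rfloor$. Then $0=j_0\le\dots\le j_H\le H$, and there are at most $4^H$ such sequences.

Fix the tokens and the $j_t$. The action $a_t$ is then determined by $\theta_{<t}$, and
$$\|a_t-(1-j_t/N)\theta_t\|_\infty\le(j_t-j_{t-1}+2)/N.$$
Since $1-j_t/N\ge1/2$, each coordinate of $\theta_t$ has at most $4(j_t-j_{t-1})+9\le9\cdot2^{j_t-j_{t-1}}$ possible values. Counting all $\theta$ gives
$$N^{mH}\le K^H\,4^H\,18^{mH}.$$
Hence $K\ge(N/72)^m\ge(H/(144\epsilon))^m$. □

### A.7 Proof of Theorem 4

#### A.7.1 One list for all log-concave targets

We use the following form of the net theorem of Blumer et al. (1989). Consider a countable family of measurable sets of VC dimension at most $d$, where $d\ge1$, and let $0<\eta\le1/2$. With probability at least $1-\eta/2$, a sample of $\lceil Cd\eta^{-1}\log(2/\eta)\rceil$ independent points meets every member of probability at least $\eta$.

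**Lemma 4.** *Let $\mu_1,\mu_2,\dots$ be independent samples from a density $p$ on $\mathbb R^m$. With probability at least $1/2$, the following holds for every log-concave density $f$ of bounded support with $\{f>0\}\subset\{p>0\}$. Some index $k$ satisfies $f(\mu_k)\ge e^{-m-1}\sup f$ and*
$$\log k-3\log(1+\log k)\le\log\frac{f(\mu_k)}{p(\mu_k)}+Cm.\tag{11}$$

*Proof.* Consider the sets $P\cap\{2^{j-1}<p\le2^j\}$, where $j\in\mathbb Z$ and $P$ is a rational polytope with at most $5^m$ facets. This countable family has VC dimension at most $C^m$. With probability at least $1/2$, the conclusion of the net theorem holds for the corresponding initial segments at all $\eta=1/2,1/4,\dots$. Assume this event.

Choose $a_0$ with $f(a_0)\ge e^{-1}\sup f$, and let $\Lambda=\{f\ge e^{-m}f(a_0)\}$. For $r\ge m$, log-concavity gives
$$\{f\ge e^{-r}f(a_0)\}\subset a_0+(r/m)(\Lambda-a_0).$$
Integrating over levels,
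$$1\le f(a_0)\operatorname{vol}(\Lambda)\,(e+m!/m^m)\le4f(a_0)\operatorname{vol}(\Lambda).$$

Take the symmetric body $S\subset\overline\Lambda$ from Lemma 1, and use its center as the origin for dilations. Its polar body can be covered by $5^m$ balls of radius $1/2$ in the polar norm, with centers $b$ in the polar body. The polytope $\{a:\langle b,a\rangle\le1/3\text{ for all }b\}$ lies between $S/3$ and $2S/3$. A small perturbation gives a rational polytope $P\subset\Lambda$ of volume $v\ge8^{-m}\operatorname{vol}\Lambda$. On $P$ we have $f\ge(8e)^{-m}/(4v)$.

Choose $j$ with $2/v\le2^j<4/v$. The shells
$$P\cap\{2^{j-i}<p\le2^{j-i+1}\},\qquad i\ge1,$$
cover at least half of $P$. So some shell $i$ has volume at least $v/(4i^2)$, and hence probability at least $2^{-i}/(2i^2)$. It contains a sample $\mu_k$ with $k\le C^m2^ii^3$. At this sample,
$$\log(f/p)\ge i\log2-Cm.$$
If $i\le\log_2k$, bound $3\log i$ by $3\log(1+\log k)+C$. Otherwise, use $\log k<i\log2$. Both cases give Eq. 11. □

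At each state of finite value, apply Lemma 4 with $p=\pi_t(\cdot|s)$. The event used in its proof is jointly Borel in the state and the sequence. A Borel set whose sections have positive probability under a Borel kernel has a Borel selector (Blackwell & Ryll-Nardzewski, 1963). This defines the tokens $\mu_{t,k}$. At other states, choose them arbitrarily.

#### A.7.2 The controller

The functions in Eq. 3 are bounded above because actions are bounded. They are concave by backward induction, since marginals of log-concave functions are log-concave (Prékopa, 1973).

Let $(s_t^X,a_t^X)$ be the trajectory of the safe policy $X$, and put $h=m\log(1/\epsilon)$. Almost surely, for all $(s,a)$,
$$\begin{aligned}Q_t\big((1-\epsilon)(s_t^X,a_t^X)+\epsilon(s,a)\big)&\ge Q_t(s,a)-(H-t)h,\\ V_t\big((1-\epsilon)s_t^X+\epsilon s\big)&\ge V_t(s)-(H-t+1)h.\end{aligned}\tag{12}$$
This follows by backward induction. The second inequality at $t+1$ gives the first at $t$, because $\mathcal D_t$ is convex and the dynamics are affine. The first gives the second by the substitution $a\mapsto(1-\epsilon)a_t^X+\epsilon a$, whose Jacobian is $\epsilon^m$.

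The controller simulates $X$ and an auxiliary trajectory $Z$, both from $s_1$ and under the actual disturbances. It maintains
$$s_t=(1-\epsilon)s_t^X+\epsilon s_t^Z,$$
with $V_t(s_t^Z)$ integrable. By Eq. 12, $V_t(s_t)$ is then integrable too.

Let $f_t$ be the density of $(1-\epsilon)a_t^X+\epsilon A$, where $A\sim\pi_t(\cdot|s_t^Z)$. It is log-concave, and by Eq. 12, $\pi_t(\cdot|s_t)$ is positive wherever $f_t$ is. Select the least index $k_t$ supplied by Lemma 4, and write the resulting action as
$$a_t=(1-\epsilon)a_t^X+\epsilon a_t^Z.$$

The first conclusion of Lemma 4 and the boundedness of actions show that $\log\pi_t(a_t^Z|s_t^Z)$ is bounded below by a deterministic constant. Hence $(s_t^Z,a_t^Z)\in\mathcal D_t$ and $V_{t+1}(s_{t+1}^Z)$ is integrable, which continues the construction.

The executed trajectory is $(1-\epsilon)X+\epsilon Z$, with $Z$ safe. It is therefore safe and earns at least $1-\epsilon$ times the reward of $X$.

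#### A.7.3 The mean index

By Eq. 3 and telescoping,
$$\sum_t\gamma^{t-1}\mathbb E\log\pi_t(a_t|s_t)=\sum_t\mathbb E\big[\gamma^tV_{t+1}(s_{t+1})-\gamma^{t-1}V_t(s_t)\big]=-\mathbb EV_1(s_1).$$
The same identity holds along $Z$. On the other hand,
$$\log\frac{f_t(a_t)}{\pi_t(a_t|s_t)}=h+\log\pi_t(a_t^Z|s_t^Z)-\log\pi_t(a_t|s_t).$$
So the discounted mean of the left side is exactly $h$.

Let $I$ be the discounted mean of $\log k_t$, which is finite by Eq. 11. Averaging Eq. 11 and applying Jensen's inequality gives
$$I-3\log(1+I)\le m\log(1/\epsilon)+Cm.$$
This first yields $I\le Cm\log(3/\epsilon)$. Substituting that bound into the logarithm gives
$$I\le m\log(C/\epsilon)+3\log\log(3/\epsilon).\qquad\square$$
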